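# The Exact Ranking Length for Identifying Plackett-Luce Mixtures from Generated Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long rankings must be to identify a mixture of $k$ Plackett-Luce models when the ranked responses are sampled from a base model. For fixed alternatives, length $2k$ is known to be necessary. We show that generated responses lower this barrier to about $2\sqrt{k}$. For every nontrivial base model, rankings of $m$ responses identify all $k$-component mixtures **if and only if $m(m-1)/2\ge 2k-1$**. The scores are arbitrary, and we assume no separation, genericity, or feature structure. At the same length, maximum likelihood over a finite class with bounded scores attains the optimal rate $n^{-1/(4k-2)}$, with no dependence on the number of possible responses. For fixed alternatives, this length identifies the mixture on all but a bounded number of them. We also show that the identifiability guarantee stated for the MoPLEx algorithm is false, and we prove a replacement for top-$t$ lists.

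## 1 Introduction

We study how many responses each annotator must rank before a population with $k$ different preferences can be recovered from anonymous rankings. In language model alignment, the responses are usually sampled from a base model, and annotators disagree about them (Chakraborty et al., 2024). A mixture of $k$ Plackett-Luce (PL) models is a standard description of such a population.

The known obstacle is linear in $k$. Zhao et al. (2016) show that the mixture is unidentifiable on $m\le 2k-1$ alternatives. Zhao and Xia (2019) show that this persists when one observes rankings of every $m$-subset of a larger set. Li et al. (2026) design MoPLEx around this obstacle. They lengthen each ranking with responses from the base model and state that $k$ such responses restore identifiability. Their proposal raises the question of how much generated responses can reveal.

The theory for fixed alternatives does not answer this question. Its counterexamples use one special alternative that occurs at most once in a ranking, whereas a base model can produce several responses of the same kind. Suppose there are two kinds, with weights $1$ and $u$. Rankings of three sampled responses reveal the population averages of
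$$\frac1{1+u},\qquad \frac1{2+u},\qquad \frac1{1+2u}.$$
These three numbers determine a two-component mixture. A single fixed triple reveals only two of them.

General scores are harder, because different mixtures can agree on every pair of kinds. For example, compare three equal clusters with scores $(1,0,0),(0,1,0),(0,0,1)$ to three equal clusters with the negated scores. In both populations, the score gap of every pair is uniform on $\{-1,0,1\}$.

This work determines the threshold for arbitrary scores and every $k$. The necessary and sufficient length is
$$m_k=\min\Big\{m:\tbinom m2\ge 2k-1\Big\}=\Big\lceil \tfrac{1+\sqrt{16k-7}}2\Big\rceil .$$

| Number of clusters $k$ | 2 | 3 | 4 | 12 | 18 | 100 |
|---|---|---|---|---|---|---|
| Necessary for fixed alternatives | 4 | 6 | 8 | 24 | 36 | 200 |
| Necessary and sufficient for generated responses | 3 | 4 | 5 | 8 | 9 | 21 |

We then give three further results. First, for fixed alternatives, any ambiguity that remains at length $m_k$ is confined to a bounded number of them. Second, length $m_k$ already gives the best estimation exponent that any fixed length can give. Third, for top-$t$ lists, we find the exact threshold for recovering the distribution of every score gap. We also recover the whole mixture at that threshold under a no-ties condition.

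## 2 Preliminaries

Fix a prompt. The base model is a probability measure $\pi$ on a space $\mathcal Y$ of responses. We assume only that it is *nontrivial*: some set $E$ has $0<\pi(E)<1$. Thus $\pi$ may be discrete or continuous.

**Mixtures of Plackett-Luce models.** A score function is a measurable map $r:\mathcal Y\to\mathbb R$. It assigns a ranking $\sigma$ of $Y=(y_1,\dots,y_m)$ the probability
$$P_r(\sigma\mid Y)=\prod_{i=1}^{m}\frac{e^{r(y_{\sigma(i)})}}{\sum_{j=i}^m e^{r(y_{\sigma(j)})}}. \tag{1}$$
We identify score functions that differ by a constant $\pi$-almost everywhere. A *$k$-mixture* is a probability measure $\mu=\sum_c\alpha_c\delta_{r_c}$ on at most $k$ score functions. We write $P_\mu=\sum_c\alpha_cP_{r_c}$.

**Problem statement.** An observation consists of independent responses $y_1,\dots,y_m\sim\pi$ and a ranking drawn from $P_\mu(\cdot\mid Y)$. We say that $k$-mixtures are *identifiable* if different $k$-mixtures always give different laws of this observation.

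We also consider *top-$t$ lists*, $1\le t\le m-1$, which reveal only $\sigma(1),\dots,\sigma(t)$. Such a list determines the order of
$$D(m,t)=\tbinom m2-\tbinom{m-t}2$$
pairs. A complete ranking has $t=m-1$.

## 3 Unidentifiability of Short and Augmented Rankings

This section presents two limitations. The first concerns the guarantee of Li et al. (2026). For two original responses, it asserts that top-2 lists over a fixed augmented set identify $k$-mixtures once at least $k$ responses are added. Its hypothesis is that the added responses have distinct scores within each cluster.

**Proposition 1.** *Take two original responses and any positive number of added responses. There are two different 3-mixtures with the same law of top-2 lists on this fixed set, in which every cluster gives distinct scores to the added responses.*

The guarantee therefore fails for every $k\ge3$, even if annotators see the added responses. If they do not see them, appending these responses cannot distinguish two mixtures that were indistinguishable before.

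The second limitation holds however the responses are chosen.

**Proposition 2.** *If $D(m,t)\le 2k-2$, there are two different $k$-mixtures with the same law of top-$t$ lists on every list of $m$ responses. All their score functions are multiples of the indicator $\mathbf 1_E$.*

The proofs are in Appendix A.3.

## 4 Our Approach

We first show that Proposition 2 is the only obstruction for complete rankings. We then make this statement quantitative and treat top-$t$ lists.

### 4.1 Identifying the mixture from generated responses

**Theorem 3.** *Let $k\ge1$, $m\ge2$, and let $\pi$ be any nontrivial base model. Then $k$-mixtures are identifiable from complete rankings of $m$ generated responses if and only if $\binom m2\ge 2k-1$.*

The idea is to build a statistic of the ranking whose expectation vanishes on all but one of the at most $2k$ clusters of two competing mixtures.

For two kinds of responses with weight ratio $u$, we show that the available expectations are exactly the polynomials in $u$ of degree at most $\binom m2$, divided by one fixed denominator. A block of about $\sqrt{2p}$ responses can therefore select one among $p$ values of $u$. We select the value shared by the fewest clusters, which divides the number of clusters by at least $p$. We then repeat with another pair of kinds.

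The block lengths add up to at most $m$, except in ten small cases. Nine are resolved by reusing the winner of a block. The last, which occurs at $k=8$ and $m=6$, uses positivity of the weights. The proof is in Appendix A.4.

The argument does not require the same response to be sampled twice. It also has a consequence for the classical model, in which repetition is forbidden.

**Corollary 4.** *Suppose two $k$-mixtures on $N$ fixed alternatives give the same ranking law on every set of $m$ distinct alternatives. If $\binom m2\ge2k-1$, they coincide after deleting at most $m(m+1)^{2k}$ alternatives. If $\binom m2<2k-1$, it may be necessary to delete $\lfloor N/2\rfloor$.*

### 4.2 Estimating the mixture

Define the Hellinger distance $h$ between two ranking laws by
$$h(\mu,\nu)^2=\mathbb E_{Y\sim\pi^m}\sum_\sigma\Big(\sqrt{P_\mu(\sigma\mid Y)}-\sqrt{P_\nu(\sigma\mid Y)}\Big)^2 .$$
For a set $G$ of responses, let $W_G$ be the 1-Wasserstein distance between mixtures under the cost
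$$d_G(r,r')=\sup_{y,y'\in G}\big|(r(y)-r(y'))-(r'(y)-r'(y'))\big| .$$

**Theorem 5.** *For all $k$ and $B>0$ there is a constant $C=C(k,B)$ with the following property. Let $m\ge m_k$, let $\pi$ be any base model, and let $\mu,\nu$ be $k$-mixtures with scores in $[-B,B]$. For every $\rho\in(0,1)$ there is a set $G$ with $\pi(G)\ge1-\rho$ such that*
$$W_G(\mu,\nu)\le C\big(\rho^{-m_k/2}\,h(\mu,\nu)\big)^{1/(2k-1)} . \tag{2}$$
*For every nontrivial $\pi$, every fixed $m$, and all small $\rho$, the exponent of $h$ cannot be increased.*

The proofs of Corollary 4 and Theorem 5 are in Appendix A.5.

Since $C$ does not depend on $\pi$, the theorem applies when every ranking has a new prompt $x$. Let $\mathcal M$ be a finite class of prompt-dependent $k$-mixtures with scores in $[-B,B]$, and suppose it contains the truth. Apply Markov's inequality to the square root of the likelihood ratio. On $n$ observations, a given candidate is at least as likely as the truth with probability at most $\exp(-n\,\mathbb E_xh_x^2/2)$.

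With probability $1-\delta$, maximum likelihood therefore has $\mathbb E_xh_x^2\le 2\log(|\mathcal M|/\delta)/n$. By Jensen's inequality, the bound (2), averaged over prompts, is
$$O_{k,B,\rho}\Big(\big(\log(|\mathcal M|/\delta)/n\big)^{1/(4k-2)}\Big).$$
Appendix A.5 shows that this power of $n$ is minimax optimal, even for classes with two members.

### 4.3 Leaving responses unranked

The *gap distribution* of a pair $(y,y')$ is the law of $r(y)-r(y')$ for $r\sim\mu$. Gap distributions determine the mean reward $\sum_c\alpha_cr_c$ up to a constant. They also determine the fraction of annotators who score $y$ above $y'$.

**Theorem 6.** *Consider top-$t$ lists of $m$ generated responses.*

*(a) Their law determines the gap distribution of almost every pair, for all $k$-mixtures, if and only if $D(m,t)\ge2k-1$.*

*(b) For $t=1$, as for $t=m-1$, $k$-mixtures are identifiable if and only if $D(m,t)\ge 2k-1$.*

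*(c) Let $D(m,t)\ge2k-1$, and let $\mu$ have exactly $k$ clusters. Suppose that, with positive probability, every pair among $k^2$ generated responses receives $k$ different gaps from these clusters. Then no other $k$-mixture gives the same law as $\mu$.*

For $t=2$ the condition reads $m\ge k+1$. Part (c) thus gives a valid guarantee of the size proposed by Li et al. It differs in three ways: the responses are sampled anew, annotators see all of them, and distinctness is required across clusters. The proof is in Appendix A.6.

## 5 Related Work

Zhao et al. (2016) prove the lower bound $2k$ for fixed alternatives. They show that it is tight for $k=2$ and conjecture that it is tight in general. Zhao and Xia (2019) extend the lower bound to partial orders. Generic identifiability, which excludes a null set of parameters, is studied by Zhao et al. (2016) and Zhang et al. (2022); see Fang et al. (2026) for a survey. Chidambaram et al. (2025) obtain identifiability from three responses when rewards are linear in sufficiently rich features. Theorem 3 covers every mixture of arbitrary score functions.

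The number $2k-1$ is the classical threshold for conditionally independent observations from one component (Teicher, 1963; Vandermeulen and Scott, 2019). The $\binom m2$ comparisons within a ranking are strongly dependent, yet by Theorem 3 each counts fully toward that threshold.

Several of our tools come from earlier work. We use the exponential-clock representation of PL (see Yellott, 1977). Ranking probabilities for two kinds of responses appear in Savage (1956). Our counterexamples use the divided-difference construction of Zhao et al. (2016). Isolating a component by repeatedly keeping a smallest class is a familiar idea, used for permutations by Mao and Wu (2022). The exponent $1/(4k-2)$ for one-parameter mixtures is due to Heinrich and Kahn (2018). We pass from moments to Wasserstein distance as in Wu and Yang (2020) and Doss et al. (2023).

## 6 Conclusion

With generated responses, a complete ranking identifies $k$ clusters exactly when it orders at least $2k-1$ pairs. This replaces length $2k$ by about $2\sqrt k$ and preserves the optimal estimation exponent.

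## Limitations and Future Works

For $2\le t\le m-2$, we do not know whether $D(m,t)\ge2k-1$ identifies the whole mixture without the condition in Theorem 6(c). The constant in Theorem 5 is not explicit, and we make no claim about running time. Our results recover the population on each prompt. Matching clusters across prompts and assigning a single short ranking to its cluster are separate problems.

## References

- S. Chakraborty et al. (2024). MaxMin-RLHF: Alignment with diverse human preferences. *ICML*.
- K. Chidambaram, K. V. Seetharaman, V. Syrgkanis (2025). Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. Preprint.
- N. Doss, Y. Wu, P. Yang, H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*
- S. Fang, R. Han, Y. Luo, Y. Xu (2026). Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.
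- P. Heinrich, J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- D. Li, Z. Zhang, L. Wang, H. R. Zhang (2026). MoPLEx: Estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200.
- C. Mao, Y. Wu (2022). Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.*
- I. R. Savage (1956). Contributions to the theory of rank order statistics: the two-sample case. *Ann. Math. Statist.*
- H. Teicher (1963). Identifiability of finite mixtures. *Ann. Math. Statist.*
- R. Vandermeulen, C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*
- Y. Wu, P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
- J. Yellott (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.*
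- X. Zhang, X. Zhang, P.-L. Loh, Y. Liang (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.
- Z. Zhao, P. Piech, L. Xia (2016). Learning mixtures of Plackett-Luce models. *ICML*.
- Z. Zhao, L. Xia (2019). Learning mixtures of Plackett-Luce models from structured partial orders. *NeurIPS*.

## A Omitted Technical Materials

### A.1 Notations

Consider *types* $0,1,\dots,L$ with positive weights $u_0=1,u_1,\dots,u_L$. A *slate* $S$ is a finite list of types, with repetition allowed, and $w(S)$ is its total weight.

Let $\mathcal R$ be the ring of real rational functions of $u_1,\dots,u_L$ that can be written with a denominator having no zero in $(0,\infty)^L$. Let $V(S)\subset\mathcal R$ be the span of the probabilities of the rankings of $S$. Let $V_m$ be the sum of these spaces over all slates of length $m$.

Write $\mathcal P_j$ for the polynomials of degree at most $j$ in one variable $u$. For a finite set $\Lambda$ of pairs of positive integers, put
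$$Q_\Lambda(u)=\prod_{(i,j)\in\Lambda}(i+ju),\qquad R(\Lambda)=\mathcal P_{|\Lambda|}/Q_\Lambda .$$

### A.2 Preliminaries

**Lemma 7.** *(i) $V_m\subseteq V_{m+1}$ and $V_iV_j\subseteq V_{i+j}$.*

*(ii) Let $F\in V(S)$. Let $H$ be a linear combination of ranking probabilities for a slate $S'$ together with one item of weight $w(S)$. Then $FH\in V(S+S')$, where $S+S'$ is the concatenation.*

*Proof.* Give each item an independent exponential clock with rate equal to its weight. The order in which the clocks ring has law (1). Disjoint parts of a slate thus have independent PL rankings, which gives (i).

The first ring in $S$ is exponential with rate $w(S)$. By memorylessness, its time is independent of the entire order within $S$. So the order of $S'$ together with the winner of $S$ is independent of the order within $S$, and it has the PL law described in (ii). ∎

**Lemma 8.** *Consider two types with weights $1$ and $u$, and let $s\ge1$.*

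*(i) Take a slate with $a$ items of the first type and $b$ of the second, where $a+b\ge s$. The probabilities of its top-$(a+b-s)$ lists span $R(\Lambda_{a,b})$, where*
$$\Lambda_{a,b}=\{(i,j):1\le i\le a,\ 1\le j\le b,\ i+j>s\}.$$

*(ii) Over all such slates of length $m$, the probabilities of top-$(m-s)$ lists span $R(\Lambda)$, where $\Lambda=\{(i,j):i,j\ge1,\ s<i+j\le m\}$. This set has $\binom m2-\binom s2$ elements.*

*Proof.* (i) Call the span $U_{a,b}$ and induct on $a+b$. If $a+b=s$ or $ab=0$, both sides consist of the constants. Otherwise, conditioning on the first choice gives
$$U_{a,b}=\frac{U_{a-1,b}+u\,U_{a,b-1}}{a+bu}.$$
Let $\Lambda'=\Lambda_{a,b}\setminus\{(a,b)\}$ and $d=|\Lambda'|$. Put
$$X=\prod_{(a,j)\in\Lambda'}(a+ju),\qquad Z=\prod_{(i,b)\in\Lambda'}(i+bu),$$
with degrees $d_1$ and $d_2$, so that $d_1+d_2\le d$. By induction,
$$Q_{\Lambda_{a,b}}U_{a,b}=X\,\mathcal P_{d-d_1}+uZ\,\mathcal P_{d-d_2}\subseteq\mathcal P_{d+1}.$$

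The roots of $X$ are less than $-a/b$, and the roots of $uZ$ are greater than $-a/b$. So these two polynomials are coprime. The two summands therefore intersect in the multiples of $uXZ$ of degree at most $d$, a space of dimension $d-d_1-d_2$. Their sum has dimension
$$(d-d_1+1)+(d-d_2+1)-(d-d_1-d_2)=d+2 ,$$
and hence equals $\mathcal P_{d+1}$.

(ii) Each $R(\Lambda_{a,b})$ with $a+b=m$ lies in $R(\Lambda)$. By partial fractions, $R(\Lambda)$ is spanned by $1$ and the functions $(u+\xi)^{-e}$, where $e$ is at most the number of $(i,j)\in\Lambda$ with $i/j=\xi$. These points lie on one ray, so a single $\Lambda_{a,b}$ with $a+b=m$ contains all of them. Finally, $\Lambda$ has $l-1$ points with $i+j=l$ for each $s<l\le m$, which gives its size. ∎

Complete rankings correspond to $s=1$. In that case a single slate gives numerators of degree up to $ab$, and all slates of length $m$ together give degree up to $\binom m2$.

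### A.3 Proofs for Propositions 1 and 2

Let $Q\in\mathcal P_D$ be positive at $\xi_1<\dots<\xi_{D+2}$, and set
$$\beta_c=\frac{Q(\xi_c)}{\prod_{j\ne c}(\xi_c-\xi_j)}. \tag{3}$$
A divided difference of order $D+1$ vanishes on $\mathcal P_D$. Thus $\sum_c\beta_cf(\xi_c)=0$ for all $f\in\mathcal P_D/Q$, including $f=1$. The signs of the $\beta_c$ alternate. Normalizing the positive and negative parts gives two probability measures that agree on $\mathcal P_D/Q$. They have disjoint supports, each of size at most $\lceil(D+2)/2\rceil$.

*Proof of Proposition 1.* Give the original responses weights $\xi$ and $1-\xi$, with $\xi\in(0,1)$. Give the added responses fixed distinct positive weights with sum $Z$. The list $(i,j)$ has probability
$$\frac{w_iw_j}{(1+Z)(1+Z-w_i)}.$$
As a function of $\xi$, this lies in $\mathcal P_3/Q$ for $Q=(1+Z-\xi)(Z+\xi)$. Apply (3) with $D=3$ and five points of $(0,1)$. ∎

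*Proof of Proposition 2.* Use the scores $(\log u)\mathbf 1_E$. By Lemma 8, every top-$t$ probability lies in one space $R(\Lambda)$ with $|\Lambda|=D(m,t)\le2k-2$. Apply (3) at positive points. ∎

### A.4 Proof for Theorem 3

We prove a statement that also covers limits of colliding clusters, because Theorem 5 needs it.

Call a linear functional $\beta:\mathcal R\to\mathbb R$ *admissible* if, for each $1\le j\le L$, it vanishes on $P_j(u_j)\mathcal R$ for some nonzero polynomial $P_j$ whose roots are all real and positive. Define
$$I_\beta=\{f:\beta(fg)=0\text{ for all }g\in\mathcal R\},\qquad A_\beta=\mathcal R/I_\beta,\qquad \operatorname{rank}\beta=\dim A_\beta .$$
The denominators allowed in $\mathcal R$ are units in $\mathbb R[u_1,\dots,u_L]/(P_1,\dots,P_L)$. Hence $A_\beta$ is a finite-dimensional algebra generated by the $u_j$.

The basic example is a signed measure with $K$ atoms in $(0,\infty)^L$. Then $A_\beta$ is the algebra of functions on the atoms, and the rank is $K$.

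For $f\in\mathcal R$, define $(f\beta)(g)=\beta(fg)$. This functional is admissible, $I_\beta\subseteq I_{f\beta}$, and $\operatorname{rank}(f\beta)=\dim(fA_\beta)$. Multiplying $\beta$ by a unit does not change $I_\beta$. A functional of rank one is nonzero on the constant $1$.

Let $\ell(K)$ be the least $m\ge1$ with $\binom m2+1\ge K$.

**Proposition 9.** *A nonzero admissible functional of rank $K$ does not vanish on $V_{\ell(K)}$.*

We need two lemmas. For a signed measure, the first one selects the value of $u_j$ shared by the fewest atoms.

**Lemma 10.** *Let $\beta$ have rank $K\ge1$, and let $u=u_j$ have minimal polynomial $P$ of degree $p$ in $A_\beta$. There is $f\in\mathcal P_{p-1}$ such that $q=\operatorname{rank}(f(u)\beta)$ satisfies $1\le q\le K/p$, and $u$ equals a positive constant modulo $I_{f\beta}$. If $K=pq$, then $A_\beta$ is free of rank $q$ over $\mathbb R[u]/(P)$.*

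*Proof.* Consider the Jordan form of multiplication by $u$ on $A_\beta$. For a root $\xi$ of $P$ of multiplicity $e_\xi$, let $n_\xi\ge1$ count its blocks of size $e_\xi$. Choose $\xi$ minimizing $n_\xi$, and let $f=P/(u-\xi)$.

Multiplication by $f$ has rank $q=n_\xi$, and $u-\xi\in I_{f\beta}$. Moreover, $K\ge\sum_\zeta e_\zeta n_\zeta\ge pq$. Equality means that every root has exactly $q$ blocks, all of maximal size. This is the stated freeness. ∎

**Lemma 11.** *For integers $p,q\ge2$, we have $\ell(p)+\ell(q)\le\ell(pq)$ unless, up to order, $(p,q)$ is one of $(2,2)$, $(2,3)$, $(2,5)$, $(2,8)$, $(3,3)$, $(3,5)$.*

*Proof.* For $i\ge2$, the least $K$ with $\ell(K)=i$ is $\kappa_i=\binom{i-1}2+2$. Thus
$$\kappa_2,\dots,\kappa_8=2,\,3,\,5,\,8,\,12,\,17,\,23 .$$
With $i=\ell(p)$ and $j=\ell(q)$, the inequality says that $pq\ge\kappa_{i+j}$.

If $i+j=8$, then $\kappa_i\kappa_j\ge24>\kappa_8$. The ratio $\kappa_{i+1}/\kappa_i$ decreases for $i\ge3$. Induction on $i+j$, removing one from the larger index, gives $pq\ge\kappa_i\kappa_j\ge\kappa_{i+j}$ whenever $i+j\ge8$.

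If $i+j\le7$, failure requires $pq\le16$. The unlisted pairs in this range are $(2,4)$, $(2,6)$, $(2,7)$, $(3,4)$ and $(4,4)$. Each satisfies the inequality. ∎

*Proof of Proposition 9.* We induct on $K$; rank one is immediate. Let $K\ge2$. Choose $u=u_j$ whose minimal polynomial $P$ has the largest degree $p$. Since the $u_j$ generate $A_\beta$, we have $p\ge2$. Take $f$ and $q$ from Lemma 10.

By Lemma 8(ii), $V_{\ell(p)}$ contains $F=f(u)/Q(u)$ for some unit $Q$. If $q=1$, then $\beta(F)\ne0$ and we are done. Otherwise, induction gives $H\in V_{\ell(q)}$ with $\beta(FH)\ne0$. By Lemma 7(i), $FH\in V_{\ell(p)+\ell(q)}$. Since $pq\le K$, only the exceptions in Lemma 11 remain.

**Case 1: $(p,q)$ is exceptional and $p\in\{2,3,5\}$.**

Take the slate $S$ with $(a,b)=(1,1)$, $(1,2)$ or $(2,2)$ items of types $0$ and $j$, respectively. Then $ab=p-1$. By Lemma 8(i), there is $F\in V(S)$ such that $\beta'=F\beta$ has rank $q$, and $w(S)$ equals a positive constant $c$ modulo $I_{\beta'}$.

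While $\beta'$ has rank greater than one, we extend the slate as follows. Choose a coordinate $v$ whose minimal polynomial in $A_{\beta'}$ has degree $p'\ge2$. Append $p'-1$ items of its type. By Lemmas 7(ii) and 8(i), we may multiply $F$ by any function
$$\frac{g(v/w(S))}{\prod_{i=1}^{p'-1}(1+iv/w(S))},\qquad g\in\mathcal P_{p'-1},$$
and remain in the space of the extended slate. Modulo $I_{\beta'}$ we have $w(S)=c$. So this function can be made a unit times the polynomial that Lemma 10 gives for $\beta'$ and $v$.

The new functional is nonzero, its rank is at most $\operatorname{rank}(\beta')/p'$, and the new total weight is again a positive constant modulo its ideal. We repeat until the rank is one. At that point $\beta(F)\neq0$.

Throughout, $p'\le\min(p,q)\le3$. Each step therefore adds one item and divides the rank by at least two, or adds two items and divides it by at least three. The resulting lengths are:

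| $(p,q)$ | (2,2) | (2,3) | (2,5) | (2,8) | (3,2) | (3,3) | (3,5) | (5,2) | (5,3) |
|---|---|---|---|---|---|---|---|---|---|
| Final length, at most | 3 | 3 | 4 | 5 | 4 | 5 | 5 | 5 | 6 |
| $\ell(pq)$ | 3 | 4 | 5 | 6 | 4 | 5 | 6 | 5 | 6 |

**Case 2: $(p,q)=(8,2)$.**

If $K\ge17$, then $\ell(K)\ge7=\ell(8)+\ell(2)$ and we are done. So let $K=16$, and suppose that $\beta$ vanishes on $V_6$.

By Lemma 10, $A=A_\beta$ is free of rank two over its subalgebra $A_0=\mathbb R[u]/(P)$, which has dimension $8$. By Lemma 8(ii), the image of $V_5$ in $A$ contains $A_0$. Hence $\beta$ vanishes on $A_0$.

The algebra $A_{f\beta}$ is spanned by $1$ and some coordinate $v$. Since $f\beta\neq0$ and $\beta(f)=0$, we have $\beta(fv)\ne0$.

Let $\lambda(g)$ be the coefficient of $u^7$ in the reduced representative of $g\in A_0$. The pairing $\lambda(gg')$ is nondegenerate, because its matrix in the monomial basis is anti-triangular with ones on the antidiagonal. Therefore
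$$\beta(vg)=\lambda(\gamma g)\qquad(g\in A_0)$$
for some nonzero $\gamma\in A_0$. The orthogonal complement of $\mathcal P_6$ under this pairing is one-dimensional and consists of the constants.

Let $\tau,\Delta\in A_0$ be the trace and determinant of multiplication by $v$ on $A$ over $A_0$. Put $\chi(z)=z^2+\tau z+\Delta$. By the Cayley–Hamilton theorem, $(z+v)(z+\tau-v)=\chi(z)$ for $z\in A_0$.

If $z=a+bu$ with $a,b\ge0$, then $z+v$ is a unit, and so is its determinant $\chi(z)$. Since $\beta$ vanishes on $A_0$,
$$\beta\Big(g\,\frac z{z+v}\Big)=-\lambda\Big(\frac{\gamma z g}{\chi(z)}\Big)\qquad(g\in A_0). \tag{4}$$

Let $Q_0=(1+u)(2+u)(1+2u)(2+2u)$. By Lemmas 7 and 8, the space $V_6$ contains $\frac{g(u)}{Q(u)}\cdot\frac z{z+v}$ for every $g\in\mathcal P_6$ in each of the following cases.

| $z$ | $Q$ | Construction |
|---|---|---|
| $1$ or $u$ | $Q_0(3+u)(1+3u)$ | four items, and a separate pair |
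| $3+2u$ | $Q_0(3+u)(3+2u)$ | slate $(3,2)$, with its winner compared to $v$ |
| $2+3u$ | $Q_0(1+3u)(2+3u)$ | slate $(2,3)$, with its winner compared to $v$ |

By (4), $\gamma z/(\chi(z)Q)$ is a constant in each case. This constant is nonzero, because $\gamma\ne0$ and the other factors are units. In particular, $\eta=\gamma/(Q_0(3+u)(1+3u))$ is a unit. We obtain nonzero real numbers $a_1,\dots,a_4$ with
$$\chi(1)=a_1\eta,\quad \chi(u)=a_2u\eta,\quad \chi(3+2u)=a_3(1+3u)\eta,\quad \chi(2+3u)=a_4(3+u)\eta. \tag{5}$$

Put $\theta=3+3u+\tau$. The definition of $\chi$ gives
$$\chi(2+3u)-\chi(1)=(1+3u)\theta,\qquad \chi(3+2u)-\chi(u)=(3+u)\theta. \tag{6}$$
Eliminating $\theta$ and cancelling $\eta$ yields
$$(3+u)\big(a_4(3+u)-a_1\big)=(1+3u)\big(a_3(1+3u)-a_2u\big)$$
in $A_0$. Both sides have degree less than $8$, so this is an identity of polynomials. Evaluating at $u=-1/3$, $-3$ and $0$ shows that $(a_1,a_2,a_3,a_4)$ is proportional to $(8,8,3,3)$. Rescale $\eta$ so that the two are equal.

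The first identity in (6) now gives $\eta=\theta$. Subtracting the first two identities in (5) gives
$$(1-u)(1+u+\tau)=8(1-u)\theta,$$
that is,
$$(1-u)\big(23(1+u)+7\tau\big)=0\quad\text{in }A_0 .$$
At each root $\xi>0$ of $P$, the value $\tau(\xi)$ is the trace of $v$ on $A/(u-\xi)A$. It is positive, because admissibility makes every eigenvalue of $v$ positive. So the second factor is a unit of $A_0$. Hence $u=1$ in $A_0$, which contradicts $\dim A_0=8$. ∎

*Proof of Theorem 3.* Necessity is Proposition 2. For sufficiency, suppose that $\mu\ne\nu$ give the same law. Write $\mu-\nu=\sum_{c=1}^K\beta_c\delta_{r_c}$ with $K\le2k$, nonzero coefficients, and pairwise inequivalent $r_c$.

Call $(r_1(y),\dots,r_K(y))$ the *profile* of $y$. Let $T\subseteq\mathbb R^K$ be the support of its law under $\pi$. For each $\sigma$, the sum $\sum_c\beta_cP_{r_c}(\sigma\mid Y)$ is a continuous function of the $m$ profiles. It vanishes almost everywhere, so it vanishes on all of $T^m$. This includes tuples with repeated entries.

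For $c\ne c'$, the difference $z_c-z_{c'}$ is not constant on $T$. Choose $z^0,\dots,z^L\in T$ that witness this for every pair. Then the $K$ points $(e^{z^j_c-z^0_c})_{j=1}^L$ are distinct. Placing mass $\beta_c$ on them gives an admissible functional of rank $K\le\binom m2+1$ that vanishes on $V_m$. This contradicts Proposition 9. ∎

### A.5 Proofs for Corollary 4 and Theorem 5

List the scores of $\mu$ and $\nu$ as $r_1,\dots,r_{2k}$, padding if needed, and let $w_c=e^{r_c}$. Put
$$\Psi(Y)=P_\mu(\mathrm{id}\mid Y)-P_\nu(\mathrm{id}\mid Y),\qquad \Phi(Y)=\Psi(Y)\prod_{c=1}^{2k}\prod_{i=1}^m\sum_{j\ge i}w_c(y_j).$$
Other rankings correspond to permuting $Y$. The function $\Phi$ is a polynomial of degree at most $m$ in each $w_c(y_i)$. Let $\phi(y)$ list the $M=(m+1)^{2k}$ monomials of degree at most $m$ in each of $w_1(y),\dots,w_{2k}(y)$. Then, for some tensor $\Theta$,
$$\Phi(Y)=\langle\Theta,\ \phi(y_1)\otimes\dots\otimes\phi(y_m)\rangle. \tag{7}$$

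*Proof of Corollary 4.* Remove sets $H_1,\dots,H_m$ in turn. Choose each $H_i$ so that its vectors $\phi(y)$ form a basis for the span of those that remain. This removes at most $mM$ alternatives.

For every surviving $y$ and every $i$, the vector $\phi(y)$ lies in the span of $\phi(H_i)$. The $H_i$ are disjoint, so $\Phi$ vanishes on $H_1\times\dots\times H_m$. By (7), it vanishes on all tuples of survivors, including those with repeats. Apply Theorem 3 with $\pi$ uniform on the survivors. If fewer than two survive, there is nothing to prove.

For the converse, apply Proposition 2 with $|E|=\lfloor N/2\rfloor$. The two mixtures differ on every set that meets both $E$ and its complement. ∎

**Lemma 12.** *Fix $L$, $m$, $K\le\binom m2+1$, and a compact interval $J\subset(0,\infty)$. There is a constant $C$ such that every signed measure $\beta$ with at most $K$ atoms in $J^L$ satisfies*
$$\max_{e\in\{0,\dots,K-1\}^L}|\beta(u^e)|\le C\max_{|S|=m,\ \sigma}\big|\beta\big(P(\sigma\mid S)\big)\big| .$$

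*Proof.* Otherwise there are measures $\beta_n$ for which the left side is $1$ and the maximum on the right tends to $0$. Pad each to $K$ atoms with zero masses. Let $P_{n,j}$ be the monic polynomial of degree $K$ whose roots are their $j$-th coordinates. Pass to a subsequence along which all these roots and all the moments $\beta_n(u^e)$ converge.

The algebras $\mathbb R[u_1,\dots,u_L]/(P_{n,1},\dots,P_{n,L})$ have the common basis $(u^e)$. Their multiplication tables converge to that of the algebra defined by the limiting polynomials. The denominator of any $f\in\mathcal R$ is a unit in the limit algebra. So the coordinates of $f$ converge, and $\beta_n(f)$ has a limit $\beta(f)$.

The functional $\beta$ is admissible and nonzero, and it vanishes on $V_m$. Every $(K+1)\times(K+1)$ determinant $\det(\beta_n(f_ig_j))$ is zero, so the same holds for $\beta$. Thus $\operatorname{rank}\beta\le K$, contradicting Proposition 9. ∎

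We also use Proposition 1 of Wu and Yang (2020). If two probability measures on $[-1,1]$ have at most $k$ atoms each, and their first $2k-1$ moments differ by at most $\varepsilon$, then their 1-Wasserstein distance is $O(k\varepsilon^{1/(2k-1)})$.

*Proof of Theorem 5.* Restricting an observation to its first $m_k$ responses cannot increase $h$, so assume $m=m_k$. Constants below depend only on $k$ and $B$.

Since probabilities are at most one, $\mathbb E\Psi^2\le4h^2$. The factor that converts $\Psi$ to $\Phi$ is bounded above and below, so $\mathbb E\Phi^2\le Ch^2$.

Let $\Sigma=\mathbb E\,\phi\phi^\top$, with pseudoinverse $\Sigma^+$. Almost surely $\phi(y)$ lies in the range of $\Sigma$, and $\mathbb E\,\phi^\top\Sigma^+\phi\le M$. By Markov's inequality, the set
$$G=\{y:\phi(y)\in\operatorname{range}\Sigma,\ \ \phi(y)^\top\Sigma^+\phi(y)\le M/\rho\}$$
has mass at least $1-\rho$. By (7), $\mathbb E\Phi^2=\|(\Sigma^{1/2})^{\otimes m}\Theta\|^2$. The Cauchy–Schwarz inequality then gives, for every $Y\in G^m$,
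$$\Phi(Y)^2\le\mathbb E\Phi^2\cdot\prod_{i=1}^m\phi(y_i)^\top\Sigma^+\phi(y_i).$$
Thus $|\Psi|\le\varepsilon:=Ch\rho^{-m/2}$ on all of $G^m$, including tuples with repeats.

For each cluster of $\mu$ and each cluster of $\nu$, choose two responses in $G$ that attain at least half of their distance $d_G$. List these responses as $y_0,\dots,y_L$, with $L+1\le2k^2$. Map each score function to
$$\big(e^{r(y_j)-r(y_0)}\big)_{j=1}^L\in[e^{-2B},e^{2B}]^L .$$
Between a cluster of $\mu$ and a cluster of $\nu$, the distance $d_G$ is at most a constant times the Euclidean distance of their images. By Lemma 12, the moments of the two image measures up to total degree $2k-1$ differ by at most $C\varepsilon$.

Project onto a uniformly random unit vector. By a union bound, some projection shrinks each of the at most $k^2$ distances by no more than a constant factor. Apply the result of Wu and Yang to this projection, after rescaling, and lift the optimal coupling to the clusters. This proves (2).

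For sharpness, give the score function $j\epsilon\mathbf 1_E$ the weight $2^{-(2k-2)}\binom{2k-1}j$, for $0\le j\le2k-1$. Let $\mu$ consist of the even $j$ and $\nu$ of the odd $j$. Then $W_G(\mu,\nu)\ge\epsilon$ whenever $G$ meets both $E$ and its complement. This holds for every $G$ of mass at least $1-2\rho$, once $\rho$ is small.

For fixed $m$, each ranking probability under the score $a\mathbf 1_E$ is one of finitely many smooth positive functions of $a$. The difference $P_\mu-P_\nu$ is a constant times a finite difference of order $2k-1$ with step $\epsilon$. Hence $h=O(\epsilon^{2k-1})$, and the exponent in (2) cannot be increased.

Taking $\epsilon$ to be a small multiple of $n^{-1/(4k-2)}$ makes $nh^2$ small. No test then distinguishes $\mu$ from $\nu$ reliably from $n$ observations, which gives the minimax claim in Section 4.2. ∎

### A.6 Proof for Theorem 6

Necessity in (a) and (b) follows from Proposition 2. Its two mixtures have different gap distributions on $E\times E^c$.

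Now suppose that $\mu$ and $\nu$ give the same law and $D(m,t)\ge2k-1$. As in the proof of Theorem 3, replace responses by their joint profiles. The top-$t$ probabilities then agree on every slate from the support $T$.

(a) Fix two profiles in $T$. The difference between the two laws of their weight ratio has at most $2k\le D(m,t)+1$ atoms. By Lemma 8(ii), it vanishes on $\mathcal P_{D(m,t)}/Q_\Lambda$. Lagrange interpolation shows that it is zero.

(b) Here $t=1$, so $m\ge2k$. Suppose $\mu\ne\nu$. As before, we obtain distinct weight vectors $x^c=(1,u^c_1,\dots,u^c_L)$ and nonzero coefficients $\beta_c$, for $c\le K\le m$.

Take one marked item of type $0$ and $a_j$ further items of each type $j$, where $\sum_ja_j=m-1$. The marked item wins in cluster $c$ with probability $1/g_c(a)$, where
$$g_c(a)=\sum_{j=0}^La_j\Big(x^c_j+\frac1{m-1}\Big).$$
So the homogeneous polynomial $\sum_c\beta_c\prod_{c'\ne c}g_{c'}$, of degree at most $m-1$, vanishes at all nonnegative integer points with $\sum_j a_j=m-1$.

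These points determine polynomials of degree at most $m-1$ on that hyperplane. Indeed, the products $\prod_j\binom{a_j}{b_j}$ with $\sum_jb_j=m-1$ form a Lagrange basis. By homogeneity, the polynomial is identically zero.

The forms $g_c$ are distinct and share their coefficient of $a_0$, so no two are proportional. Restricting to $g_c=0$ gives $\beta_c=0$, a contradiction.

(c) The case $k=1$ follows from (a), so let $k\ge2$. Choose a set $H\subseteq T$ of $k^2$ profiles as in the hypothesis. By the proof of (a), the gap distributions agree on every pair from $T$. Thus $\nu$ has exactly $k$ clusters $r'_1,\dots,r'_k$, and they give different gaps to each pair from $H$.

Fix a cluster $r$ of $\mu$. Give a pair the color $j$ if $r-r'_j$ takes the same value at both of its points. Every pair from $T$ has at least one color, and every pair of distinct points of $H$ has exactly one.

Apply the pigeonhole principle to the pairs at one point of $H$. It gives a color $j$ and a set $H'\subseteq H$ of size $k$ on which $r-r'_j$ is constant.

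Take any $z\in T$. Suppose that none of the $k$ pairs joining $z$ to $H'$ has color $j$. Then two of them share a color $j'\ne j$. Their endpoints in $H'$ form a pair with both colors, which is impossible. Hence $r-r'_j$ is constant on $T$.

Every cluster of $\mu$ is therefore a cluster of $\nu$. The gap distribution of any pair from $H$ shows that the weights agree. ∎
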